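# On deciding Toeplitz Block Lyapunov inequalities: the quadratic stability radius of periodic systems is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Toeplitz Block LMIs that express quadratic stability of a linear time periodic system with interval uncertainty. We prove that their feasibility is undecidable. The positive numbers that occur as a quadratic stability radius are exactly the lower semicomputable ones, some of which are uncomputable. This holds in each of two classes with rational data: systems with one uncertain parameter, hence two inequalities, whose entries are constant on each third of the period, and systems with several parameters whose entries contain no harmonic beyond the first. In both classes, no algorithm distinguishes radius 1 from infinite radius, and no computable function bounds the number of harmonics that a solution needs. The systems constructed have large dimension and are marginally stable beyond their radius.

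## I. Introduction

Quadratic stability is the basic convex test of robustness: one Lyapunov matrix must serve all the vertices of the uncertainty set. For time-invariant data this is a finite LMI [5]. For linear time periodic (LTP) systems the Lyapunov matrix is periodic. In the harmonic domain, the test then becomes a finite family of infinite-dimensional Toeplitz Block LMIs (TBLMIs) [1]–[3].

Vernerey, Riedinger and Daafouz [1] approach TBLMI problems by banded truncations. Their convergence theorem assumes feasibility and a unique, bounded optimum that depends continuously on the entries. It asserts that suitable truncation orders exist. The scheme is extended in [2]. For time-varying semidefinite programs, Ahmadi and El Khadir [4] obtain converging lower and upper bounds, under strict feasibility and boundedness of the feasible set respectively. In a stability test, however, feasibility is the very question, and no bound on the Lyapunov matrix is known. When no solution has been found, one needs to know when to stop adding harmonics.

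We show that no stopping rule exists. Every positive number that a program can approach from below is the quadratic stability radius of a system with rational data (Theorem 2). One uncertain parameter is enough when the entries are piecewise constant. One harmonic is enough when several parameters are allowed. The result concerns exact feasibility, and does not exclude tests with a tolerance on the decay rate.

Undecidability is known for the boundedness of switched linear systems, in discrete time [6] and in continuous time [7]. It is also known for the stability of polynomial vector fields [8], [9]. These results concern the trajectories themselves. For the switched systems of [6], [7], quadratic stability remains a finite, decidable LMI. Here it is this convex substitute that is undecidable, and we know of no earlier such result for quadratic Lyapunov inequalities. The additional difficulty is that the LMI may be infeasible because of a dual solution of high rank, which corresponds to no trajectory. Lemma 3 excludes such solutions.

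Several ideas are borrowed. The link between stability of dissipative switched systems and their lossless motions appears in [10]. Lemma 3 is a weak–strong uniqueness argument in the spirit of [11]. Searching for Diophantine solutions along a dense curve goes back to Richardson [12], and Fourier series are used to detect such solutions in [9]. Compressing an infinite computation into finite time is a device of analog computation [13]. Averaging and tensor lifting are classical.

Section II collects preliminaries and Section III states the problem. Section IV contains the construction and the main theorem. Section V shows the mechanism on a system of order seven.

**Notations:** $A'$ is the transpose of $A$, $A^*$ its adjoint, and $[A,B]=AB-BA$. The imaginary unit is $\mathsf j$. The finite and infinite identity matrices are $Id$ and $\mathcal I$, and $e_k$ is the $k$-th basis vector. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. The set $\mathbb N$ contains $0$. Periodic functions have period $2\pi$. Relations between $L^\infty$ functions hold almost everywhere.

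## II. Preliminaries

### A. Toeplitz block operators

For a periodic matrix function $M\in L^\infty$, the Toeplitz block operator $\mathcal T(M)$ is multiplication by $M$, written in the Fourier basis. For symmetric $M$, it follows that $\mathcal T(M)\ge\mu\mathcal I$ if and only if $M(t)\ge\mu\,Id$. Strict operator inequalities are understood with a uniform margin.

Let $\mathcal N=Id\otimes\mathrm{diag}(\mathsf jk,\ k\in\mathbb Z)$. If $\mathcal A=\mathcal T(A)$ and $\mathcal P=\mathcal T(P)$, with $P$ real, symmetric, periodic and Lipschitz, then [1]

$$(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)=\mathcal T(\dot P+A'P+PA).\tag{1}$$

The operator $\mathcal P$ is *$q$-banded* if $P$ is a trigonometric polynomial of degree at most $q$.

### B. Computability

**Definition 1.** A number $\Gamma\in(0,\infty]$ is *lower semicomputable* if a program enumerates the rational numbers smaller than $\Gamma$. A real number is *computable* if a program approximates it to any prescribed accuracy.

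Let $\mathbb H$ be the set of indices of the programs that halt. Then $1+\sum_{i\in\mathbb H}4^{-i}$ is lower semicomputable. It is not computable, since accurate approximations would reveal its digits.

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich [14]).** From a program enumerating a set $E\subset\mathbb N^2$, one can compute $d\ge2$ and $D\in\mathbb Z[k_1,\dots,k_d]$ such that
$$E=\{(k_1,k_2):\ k\in\mathbb N^d,\ D(k)=0\}.$$

We use two other classical facts. First-order statements about polynomial inequalities over $\mathbb R$ with rational coefficients are decidable (Tarski [15]). As $\rho\to\infty$, the curve $(\rho,\rho^2,\dots,\rho^d)$ is equidistributed modulo $2\pi$, so it accumulates at every point of the torus (Weyl [16]).

## III. Motivations and problem formulation

Consider the uncertain LTP system

$$\dot x=A(t,\delta(t))x,\qquad A(t,\delta)=A_0(t)+\sum_{k=1}^m\delta_kA_k(t),\qquad |\delta_k(t)|\le\gamma,\tag{2}$$

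where $\delta$ is measurable. Let $\delta^1,\dots,\delta^{2^m}$ be the vertices of $[-\gamma,\gamma]^m$, and let $\mathcal A^i=\mathcal T(A(\cdot,\delta^i))$. The system is *quadratically stable* if there is $\mathcal P$ as in (1) such that

$$\mathcal P>0,\qquad(\mathcal A^i-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A^i-\mathcal N)<0,\quad i=1,\dots,2^m.\tag{3}$$

In that case all solutions of (2) decay exponentially. The values of $\gamma$ for which (3) is feasible form an interval $[0,\gamma_Q)$. We call $\gamma_Q$ the *quadratic stability radius*.

If the $A_k$ are constant and rational, the mean of a solution $P$ is again a solution. Then (3) is decidable, and $\gamma_Q$ is algebraic or infinite. We study two simple ways of leaving the time-invariant case.

**Definition 2.** System (2) belongs to

- the *switched class* (S) if $m=1$ and $A_0,A_1$ are constant rational matrices on each of $[0,\frac{2\pi}3)$, $[\frac{2\pi}3,\frac{4\pi}3)$ and $[\frac{4\pi}3,2\pi)$;
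- the *harmonic class* (H) if each $A_k$ has the form $A_k^0+A_k^c\cos t+A_k^s\sin t$ with rational matrices, $m$ being arbitrary.

In both classes, banded unknowns lose nothing in the limit.

**Lemma 1.** Consider a system in (S) or (H). If (3) is feasible, it has a banded solution. For given $q$ and rational $\gamma$, the existence of a $q$-banded solution is decidable. Consequently, a positive $\gamma_Q$ is lower semicomputable.

*Proof.* Let $P$ be a solution with margin $\mu$, and mollify it at scale $\varepsilon$. At distance more than $\varepsilon$ from the jumps of the data, the inequalities hold with margin $\mu-o(1)$. Near the jumps, their left sides are bounded by a constant $c_1$ independent of $\varepsilon$.

Choose a smooth periodic scalar function $\beta=O(\varepsilon)$ with $\dot\beta\ge c_1+\mu$ within distance $\varepsilon$ of the jumps, and $\dot\beta\ge-O(\varepsilon)$ everywhere. For small $\varepsilon$, subtracting $\beta\,Id$ from the mollified matrix gives a smooth solution. Its Fejér means converge in $C^1$, so they are eventually solutions too.

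For fixed $q$, the conditions are polynomial in the coefficients of $P$ and in $(\cos t,\sin t)$, which ranges over closed arcs with algebraic endpoints. Tarski's theorem applies. Running over all $q$ and all rational $\gamma\geq0$ enumerates the feasible rational values. ∎

The problem is whether $\gamma_Q$ can also be approached from above, by this or any other algorithm.

## IV. Main results

We proceed in four steps. First, we show that for certain dissipative systems the dual of (3) has only rank-one solutions. Second, we write a differential equation that searches for the integer zeros of a polynomial and tolerates small errors. Third, we run this equation in finite time with a single scalar parameter. Fourth, we close the motion into a periodic one.

### A. Dual solutions and their rigidity

We use systems of the form

$$A(t,\delta)=\begin{pmatrix}\Omega(t,\delta)&-G(t,\delta)'\\G(t,\delta)&-Id\end{pmatrix},\qquad\Omega'=-\Omega,\tag{4}$$

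where $\Omega$ and $G$ are affine in $\delta$, with periodic $L^\infty$ coefficients. Then $A+A'=-2\,\mathrm{diag}(0,Id)$. A motion loses no energy exactly when it has the form $(x,0)$ with $\dot x=\Omega x$ and $Gx=0$.

**Lemma 2.** If (3) is infeasible for a system of the form (4), there are periodic $L^\infty$ functions $X_i\ge0$ whose sum $X$ is Lipschitz, has trace $1$, and satisfies

$$\dot X=\sum_i[\Omega(t,\delta^i),X_i],\qquad\sum_iG(t,\delta^i)X_i=0.\tag{5}$$

*Proof.* Write $A^i=A(\cdot,\delta^i)$. Adding a positive multiple of $Id$ to $P$ does not increase $\dot P+A^{i\prime}P+PA^i$, so the constraint $\mathcal P>0$ can be dropped.

Infeasibility therefore means that the subspace of tuples $(\dot P+A^{i\prime}P+PA^i)_i$ misses the cone of uniformly positive definite tuples. This cone is open in $L^\infty$. By the Hahn–Banach theorem, there are continuous linear functionals $\Lambda_i$, not all zero and nonnegative on positive semidefinite functions, such that
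$$\sum_i\Lambda_i(\dot P+A^{i\prime}P+PA^i)=0$$
for all symmetric periodic Lipschitz $P$.

Put $\Lambda=\sum_i\Lambda_i$. Then $|\Lambda(\dot P)|\le c_1\|P\|_{L^\infty}$. Given a symmetric $Q\in L^\infty$ with mean $Q_0$, take $P(t)=\int_0^t(Q-Q_0)$. This gives $|\Lambda(Q)|\le c_2\|Q\|_{L^1}$. By positivity,
$$|\Lambda_i(Q)|\le\Lambda(|Q|\,Id)\le c_2\|Q\|_{L^1}.$$
Hence $\Lambda_i(Q)=\int\mathrm{tr}(QY_i)$ with $Y_i\in L^\infty$ and $Y_i\ge0$.

The sum $Y=\sum_iY_i$ satisfies $\dot Y=\sum_i(A^iY_i+Y_iA^{i\prime})$ as a periodic distribution, so it is Lipschitz. Take the trace and integrate over a period. The lower right block of every $Y_i$ must vanish, so $Y_i=\mathrm{diag}(X_i,0)$. The upper left and lower left blocks of the equation are (5). Finally, $\mathrm{tr}X$ is a nonzero constant, which we normalize to $1$. ∎

The next lemma says that, when the constraint determines the parameter, a dual solution of rank one keeps rank one.

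**Lemma 3.** Let $\Omega_0,\Omega_1$ be skew-symmetric $L^\infty$ functions on $[0,t_1]$, and let $g_0,g_1$ be constant row vectors. Let a Lipschitz unit vector $x$ and a continuous scalar $\delta$ satisfy

$$\dot x=(\Omega_0+\delta\Omega_1)x,\qquad(g_0+\delta g_1)x=0,\qquad g_1x\ne0\ \text{ on }[0,t_1].\tag{6}$$

Let $X\ge0$ be Lipschitz with $X(0)=x(0)x(0)'$, and let $U$ be symmetric, with

$$\dot X=[\Omega_0,X]+[\Omega_1,U],\qquad g_0X+g_1U=0,\qquad-\gamma X\le U\le\gamma X.\tag{7}$$

Then $X=xx'$ and $|\delta|\le\gamma$ on $[0,t_1]$.

*Proof.* The trace of $X$ remains $1$. Set
$$\Pi=Id-xx',\qquad V=U-\delta X,\qquad\varepsilon=\mathrm{tr}(\Pi X\Pi)=1-x'Xx\ge0.$$
We have $\dot X=[\Omega_0+\delta\Omega_1,X]+[\Omega_1,V]$. In the derivative of $x'Xx$, the first commutator cancels against the motion of $x$. Since $\Omega_1x$ is orthogonal to $x$,
$$\dot\varepsilon=-x'[\Omega_1,V]x=2\,(x'V\Pi)\,\Omega_1x.$$

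Positivity alone would bound $x'V\Pi$ by a multiple of $\sqrt\varepsilon$, which is not enough. We use the constraint. The row $g=g_0+\delta g_1$ satisfies $g=g\Pi$ and $gX+g_1V=0$. Multiplying on the right by $\Pi$ gives
$$(g_1x)\,x'V\Pi=-g\,\Pi X\Pi-g_1\,\Pi V\Pi.$$
Now $|\Pi X\Pi|\le\varepsilon$ and $|\Pi V\Pi|\le(\gamma+|\delta|)\varepsilon$, while $|g_1x|$ is bounded below. Thus $\dot\varepsilon\le c_1\varepsilon$. As $\varepsilon(0)=0$, Gronwall's lemma gives $X=xx'$.

The bounds on $U$ then force $U=\tilde\delta X$ with $|\tilde\delta|\le\gamma$. The constraint becomes $(g_0+\tilde\delta g_1)x=0$, so $\tilde\delta=\delta$. ∎

### B. A robust search for integer zeros

In this subsection and the next, the independent variable is $\rho\ge2$, and $\partial=d/d\rho$. Constants can therefore be absorbed in powers of $\rho$.

The letter $C$ denotes a positive integer exponent that may change from line to line. Each such exponent follows from explicit formulas by the triangle inequality, and is therefore computable. Here $O(B)$ denotes a term of norm at most $B$ for all $\rho\ge2$.

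**Lemma 4.** Let $\Gamma\in[1,\infty]$ be lower semicomputable. There is an integer $\nu$ such that, for each integer $c\ge1$, one can construct $z^0\in\mathbb Q^\nu$ and a vector field $F(z,\rho)$, defined for $z\in\mathbb C^\nu$ with $z_1\ne0$, with the following properties.

The field $F$ is obtained from $\rho$, $\mathrm{Re}\,z$, $\mathrm{Im}\,z$, $\mathsf j$ and rational numbers by arithmetic operations, with nonvanishing divisors. Every $C^1$ function $z$ on an interval $[2,\rho_1)$ such that

$$z(2)=z^0,\qquad|\partial z-F(z,\rho)|\le\rho^{-3}\tag{8}$$

satisfies:

1. $|z_1|\ge7/8$, and $|z_l|\le9/8$ for $l<\nu$;
2. $|z_\nu-\rho^c(1-2/\rho)h|\le1$, for a function $h(\rho)$ with $0\le h\le\min(\Gamma,2\rho)$;
3. if $\rho_1=\infty$, then $\limsup_{\rho\to\infty}h=\Gamma$.

*Proof.* Apply Theorem 1 to
$$E=\{(k_1,k_2)\in\mathbb N^2:\ k_2\ge1,\ (k_1+1)/k_2<\Gamma\}.$$
Let $\nu=2d+2$ and $z=(p,q_1,\dots,q_d,w_1,\dots,w_d,a)$. Define

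$$\theta_i=\frac{(\mathrm{Im}\,q_i)^2}{(\mathrm{Re}\,q_i)^2+1/\rho},\qquad\Theta=1+\sum_i\theta_i,\qquad\epsilon=(2\Theta)^{-b},\qquad u=p/\bar p,$$

$$\phi=4D(\theta)^2+\sum_i\frac2{1+\Theta^4|w_i|^2},\qquad h=\frac{\theta_1}{1+\theta_2+\theta_1\phi}.$$

Since $\nabla D$ grows polynomially, we can choose the integer $b\ge5$ so that, for all $\theta\in[0,\infty)^d$,

$$\max_i|\theta_i-k_i|\le(2\Theta)^{2-b}\quad\Longrightarrow\quad|D(\theta)-D(k)|\le\tfrac12.\tag{9}$$

Let $\lambda=\rho^K$, with an integer $K$ chosen below. The field $F$ is given by

$$\begin{aligned}\partial p&=\tfrac{\mathsf j}2\lambda p,&\partial w_i&=\lambda\Big((\mathsf j\theta_i-\epsilon)w_i+\frac{\epsilon}{1+\theta_i-\theta_iu}\Big),\\\partial q_i&=\mathsf j\,i\rho^{i-1}q_i,&\partial a&=\lambda^2\big(\rho^c(1-2/\rho)h-a\big).\end{aligned}\tag{10}$$

Note that $|1+\theta_i-\theta_iu|\ge1$. The initial values are $p=q_i=w_i=1$ and $a=0$.

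The vector $\theta$ sweeps the positive orthant. Each $w_i$ is a resonator tuned to $\theta_i$ and driven by all the harmonics of $u$. It responds only when $\theta_i$ is close to an integer. To make this precise, let $z$ satisfy (8). In this proof, $C$ does not depend on $K$.

*Slow variables.* Since $\int_2^\infty\rho^{-3}d\rho=1/8$, the moduli $|p|$ and $|q_i|$ remain in $[7/8,9/8]$. Hence $\theta_i\le2\rho$, and $0\le h\le2\rho$. The quantities $\Theta$, $1/\epsilon$, $\partial\theta_i$ and $\partial\epsilon$ are $O(\rho^C)$. Also, $\partial u=\mathsf j\lambda u+O(1)$.

We use the following comparison, for locally Lipschitz $\Delta$ and integers $\alpha\ge\beta\ge0$:

$$\Delta(2)=0,\quad\partial|\Delta|\le-\rho^\alpha|\Delta|+\rho^\beta\quad\Longrightarrow\quad|\Delta|\le2\rho^{\beta-\alpha}.\tag{11}$$

It holds because $2\rho^{\beta-\alpha}$ is a supersolution, since $2(\alpha-\beta)\le\rho^{\alpha+1}$.

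*Resonators.* For a scalar $\vartheta\ge0$, let $\mu_k(\vartheta)=\vartheta^k/(1+\vartheta)^{k+1}$. Summing over $k\in\mathbb N$,
$$\sum\mu_k=1,\quad\sum k\mu_k=\vartheta,\quad\sum\Big|\frac{d\mu_k}{d\vartheta}\Big|\le2,\quad\sum\mu_ku^k=\frac1{1+\vartheta-\vartheta u}.$$
Define the steady response
$$W_i=\sum_{k\ge0}\mu_k(\theta_i)\,\frac{\epsilon\,u^k}{\epsilon+\mathsf j(k-\theta_i)}.$$
If $\theta$ were constant and $\partial u=\mathsf j\lambda u$, it would solve the equation of $w_i$ exactly. Its partial derivatives in $u$, $\epsilon$ and $\theta_i$ are bounded by $\theta_i$, $1/\epsilon$ and $2+1/\epsilon$. Therefore
$$\partial(w_i-W_i)=\lambda(\mathsf j\theta_i-\epsilon)(w_i-W_i)+O(\rho^C).$$
At $\rho=2$ we have $\theta=0$ and $W_i=1=w_i$. By (11), for $K$ large enough,

$$|w_i-W_i|\le2\rho^{2C-K}\le\epsilon.\tag{12}$$

Since $|W_i|\le1$, this completes assertion 1.

The derivative of $\rho^c(1-2/\rho)h$ is $O(\lambda\rho^C)$, and this function vanishes at $\rho=2$. By (11), its distance to $a$ is at most $2\rho^{C-K}$. We fix $K$ so that this is at most $1$ and (12) holds.

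*Upper bound on $h$.* If $\phi\ge1$, then $h<1\le\Gamma$. If $\phi<1$, then $|D(\theta)|<1/2$, and $|w_i|>\Theta^{-2}$ for all $i$.

In the second case, let $k\in\mathbb N^d$ be nearest to $\theta$. By (12) and the definition of $W_i$, we have $|\theta_i-k_i|\,|w_i|\le2\epsilon$. Thus
$$|\theta_i-k_i|\le2\epsilon\Theta^2\le(2\Theta)^{2-b}.$$
By (9), $|D(k)|<1$, so $D(k)=0$. Hence $(k_1,k_2)\in E$, and $h\le(k_1+1)/k_2<\Gamma$. This completes assertion 2.

*Lower bound on $h$.* Let $\rho_1=\infty$, and let $k\in\mathbb N^d$ be a zero of $D$. Each $q_ie^{-\mathsf j\rho^i}$ has an integrable derivative, so it converges to a nonzero limit. By Weyl's theorem, $\theta\to k$ along some sequence $\rho\to\infty$.

Evaluate $\Theta$ and $\epsilon$ at $\theta=k$. In the limit, the term of index $k_i$ in $W_i$ has modulus $\mu_{k_i}(k_i)\ge1/(3\Theta)$. The other terms contribute at most $\epsilon$. Along the sequence, therefore,
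$$\liminf|w_i|\ge\frac1{3\Theta}-2\epsilon\ge\frac1{4\Theta},\qquad\limsup\phi\le\frac{32d}{\Theta^2}.$$
It follows that $\limsup h\ge k_1/(1+k_2+32d)$ for every $(k_1,k_2)\in E$.

If $l_1,l_2$ are positive integers with $l_1/l_2<\Gamma$, all large multiples of $(l_1,l_2)$ belong to $E$. Hence $\limsup h\ge l_1/l_2$, which proves assertion 3. ∎

### C. Running the search with one parameter in finite time

**Proposition 1.** Let $\Gamma\in[1,\infty]$ be lower semicomputable. One can construct constant rational skew-symmetric matrices $\Omega_0,\Omega_1$, rational rows $g_0,g_1$ and a rational vector $x^0$ with the following property.

There are functions $\hat x$ and $\hat\delta$ on $[0,\infty)$, smooth outside $s=\pi/2$, such that $\hat x$ is continuous, its first component is $1$, $\hat x(0)=x^0$, and:

1. $d\hat x/ds=(\Omega_0+\hat\delta\Omega_1)\hat x$ and $(g_0+\hat\delta g_1)\hat x=0$ for $s\ne\pi/2$;
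2. $g_1\hat x\ne0$ on $[0,\pi/2)$;
3. $\sup_{s<\pi/2}|\hat\delta(s)|=\Gamma$, and $\hat\delta=0$ for $s\ge\pi/2$.

*Proof.* Take $\nu$ from Lemma 4. The integer $c$ is fixed in Step 3 and depends only on $\nu$. It determines $F$. A large integer $L$ is chosen last, and $C$ does not depend on $L$.

*Step 1: one scalar input.* We give each component of $z$ its own carrier frequency. Let $J=\{\frac12,1,2,\dots,\nu\}$, and consider complex variables $y_l$, $l\in J$. Write
$$y_{1/2}=Re^{\mathsf j\psi/2},\qquad z_l=e^{-\mathsf jl\psi}y_l\quad(l=1,\dots,\nu).$$
Note that $e^{\mathsf j\psi}=y_{1/2}/\bar y_{1/2}$ is rational in the real and imaginary parts of $y_{1/2}$. Let

$$\partial y_l=\mathsf jl\rho^Ly_l+v,\qquad v=2\,\mathrm{Re}\sum_{l=1}^\nu e^{\mathsf jl\psi}F_l(z,\rho),\tag{13}$$

with $R=1$, $\psi=0$ and $z=z^0$ at $\rho=2$. Then
$$\partial\psi=\rho^L-\frac{2v}R\sin\frac\psi2,\qquad\partial R=v\cos\frac\psi2,\qquad\partial z_l=e^{-\mathsf jl\psi}v+\frac{2\mathsf jl\,z_l\,v}R\sin\frac\psi2.$$

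For $Z=(z,R)$, write the last two equations as $\partial Z=H(Z,\psi,\rho)$. As a function of $\psi$, $v$ contains only integer frequencies. Its products with $\sin(\psi/2)$ and $\cos(\psi/2)$ therefore have mean zero over $[0,4\pi]$, and the mean of $H$ is $(F,0)$.

Let $\Phi$ be the primitive in $\psi$ of $H-(F,0)$ that vanishes at $\psi=0$. It is periodic in $\psi$. Set
$$\tilde Z=(\tilde z,\tilde R)=Z-\rho^{-L}\Phi.$$

Let $\mathcal Z_\rho$ be the set defined by assertion 1 of Lemma 4, $|z_\nu|\le\rho^{c+2}$ and $|R-1|\le1/8$. Within distance $1/2$ of $\mathcal Z_\rho$, the functions $F$, $H$, $\Phi$ and their first partial derivatives are $O(\rho^C)$. As long as $Z$ is within distance $1/4$ of $\mathcal Z_\rho$, we have $\partial\psi=\rho^L+O(\rho^C)$. For large $L$, differentiation then gives

$$\tilde Z-Z=O(\rho^{C-L}),\qquad\partial\tilde Z=(F(\tilde z,\rho),0)+O(L\rho^{C-L}).\tag{14}$$

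Take $L$ so that both errors are at most $\rho^{-3}$. Then $\tilde z$ satisfies (8), and Lemma 4 gives $\tilde Z\in\mathcal Z_\rho$. So $Z$ is in fact within distance $1/8$ of $\mathcal Z_\rho$.

By continuity, the solution exists for all $\rho\ge2$ and keeps these bounds. With the function $h$ attached to $\tilde z$, we obtain

$$y_{1/2}\ne0,\qquad|y_l|\le2\ \ (l\ne\nu),\qquad|z_\nu-\rho^c(1-2/\rho)h|\le2.\tag{15}$$

*Step 2: finite time.* Put $\rho=2+\tan s$ for $s\in[0,\pi/2)$, and
$$\varpi=\rho^L\frac{d\rho}{ds}=\rho^L\big(1+(\rho-2)^2\big).$$
Let $\chi(\zeta)=\prod_{l\in J}(\zeta^2+l^2)$, of degree $\kappa=2\nu+2$. Let $\chi_l(\zeta)=\chi(\zeta)/(\zeta-\mathsf jl)$, and define
$$\eta_i=2\,\mathrm{Re}\sum_{l\in J}\frac{(\mathsf jl)^i}{\chi_l(\mathsf jl)}\,y_l,\qquad0\le i\le\kappa.$$
By Vandermonde's determinant, $y\mapsto(\eta_0,\dots,\eta_{\kappa-1})$ is a real-linear bijection with rational matrix.

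By partial fractions, $2\,\mathrm{Re}\sum_l(\mathsf jl)^i/\chi_l(\mathsf jl)$ is $0$ for $i<\kappa-1$ and $1$ for $i=\kappa-1$. Thus (13) gives
$$\frac{d\eta_i}{ds}=\varpi\eta_{i+1}\quad(i<\kappa-1),\qquad\frac{d\eta_{\kappa-1}}{ds}=\varpi(\eta_\kappa+\rho^{-L}v).$$
Since $\kappa$ is even and $\chi_l(\mathsf jl)$ is purely imaginary, $\eta_\kappa=\sum_l\beta_l\,\mathrm{Im}\,y_l$. The $\beta_l$ are nonzero rational numbers that depend only on $\nu$.

Set $f=\eta_0/(\beta_\nu\rho^c\varpi^\kappa)$. By induction, its derivatives in $s$ satisfy, for $i\le\kappa$,

$$f^{(i)}=\frac{\varpi^{i-\kappa}}{\beta_\nu\rho^c}\Big(\eta_i+\mathbf 1_{i=\kappa}\,\rho^{-L}v+\sum_{k<i}\rho^{-L(i-k)}T_{ik}\,\eta_k\Big).\tag{16}$$

Here $T_{ik}$ is a polynomial in $L$ of degree at most $i-k$. Its coefficients are rational functions of $\rho$ over $\mathbb Q$, independent of $L$ and without poles on $[2,\infty)$. The induction uses $d/ds=\varpi\rho^{-L}\partial$ and the fact that $\partial\log(\varpi^{i-\kappa}\rho^{-c})$ is affine in $L$.

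Since $\eta_i$ and $v$ are $O(\rho^C)$, it follows that

$$f^{(i)}=O(L^\kappa\rho^{C-L})\quad(i<\kappa),\qquad f^{(\kappa)}=\frac{\eta_\kappa}{\beta_\nu\rho^c}+O(L^\kappa\rho^{C-L}).\tag{17}$$

*Step 3: skew-symmetric form.* Let $\xi_l=\chi_l(d/ds)f$ for $l\in J$. The $\chi_l$ and their conjugates form a basis of the polynomials of degree less than $\kappa$. So $(f,\dots,f^{(\kappa-1)})\mapsto\xi$ is a real-linear bijection with rational matrix.

By (15) and the triangular form of (16), $\xi\ne0$ on $[0,\pi/2)$. The real and imaginary parts of $\xi(0)$ are rational. By (17), for large $L$, we have $|\xi|\le1/2$, and $\xi\to0$ as $s\to\pi/2$. Define
$$r_*=1+\tfrac14|\xi(0)|^2,\qquad r=\sqrt{r_*^2-|\xi|^2},\qquad\hat\delta=\frac{r_*}r\,\chi(d/ds)f.$$
Then $r(0)=1-\frac14|\xi(0)|^2$ is rational, and

$$\frac{d\xi_l}{ds}=\mathsf jl\xi_l+\frac{\hat\delta}{r_*}\,r,\qquad\frac{dr}{ds}=-\frac{\hat\delta}{r_*}\sum_l\mathrm{Re}\,\xi_l.\tag{18}$$

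For $s\ge\pi/2$, set $\xi=0$, $r=r_*$ and $\hat\delta=0$. The vector
$$x=(1,\cos s,\sin s,r,\mathrm{Re}\,\xi,\mathrm{Im}\,\xi)$$
is continuous. By (18), it satisfies $dx/ds=(S_0+\hat\delta S_1)x$ for $s\ne\pi/2$, with constant rational skew-symmetric matrices $S_0,S_1$.

We now compute the supremum of $|\hat\delta|$. By (17),
$$\hat\delta=\rho^{-c}\sum_l\frac{\beta_l}{\beta_\nu}\,\mathrm{Im}\,y_l+O(L^\kappa\rho^{C-L}).$$
Fix $c$ so that $2^{c-1}\ge2\sum_l|\beta_l/\beta_\nu|$. Then take $L$ large enough for the earlier requirements and for the last error to be at most $1/\rho$. By (15),
$$|\hat\delta-\rho^{-c}\,\mathrm{Im}\,y_\nu|\le\frac2\rho,\qquad|\hat\delta|\le\Big(1-\frac2\rho\Big)h+\frac2\rho\le\Gamma.$$

The phase $\psi$ makes a full turn on $[\rho,\rho+4\pi\rho^{-L}]$. On this interval, $\rho^{-c}z_\nu$ changes by $O(\rho^{C-L})$. Since $y_\nu=e^{\mathsf j\nu\psi}z_\nu$,
$$\limsup|\hat\delta|=\limsup\rho^{-c}|z_\nu|=\limsup h=\Gamma.$$
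This proves assertion 3.

*Step 4: a linear constraint.* Consider the functions on $[0,\pi/2)$ that are quotients of polynomials in $x(s)$ over $\mathbb Q$, with a denominator that never vanishes there. This family is closed under arithmetic operations with nonvanishing divisors.

It contains $\rho=2+x_3/x_2$, $r$, and $f^{(i)}$ for $i<\kappa$. By (16), it contains $\eta_0,\dots,\eta_{\kappa-1}$, hence the real and imaginary parts of $y$. It therefore contains $v$, $f^{(\kappa)}$ and $\hat\delta$.

So there are polynomials $\alpha_0,\alpha_1$ over $\mathbb Q$ such that
$$\alpha_0(x)+\hat\delta\,\alpha_1(x)=0,\qquad\alpha_1(x)\ne0\qquad\text{on }[0,\pi/2).$$
Multiply both polynomials by $|\xi|^2$. These two properties persist, and the identity now holds for all $s\ge0$.

Let $\ell$ bound the degrees of $\alpha_0$ and $\alpha_1$, and set $\hat x=x^{\otimes\ell}$. Since $x_1=1$, there are rational rows $g_k$ with $g_k\hat x=\alpha_k(x)$. Let $\Omega_k$ be the Kronecker sum of $\ell$ copies of $S_k$, which is skew-symmetric. Assertions 1 and 2 follow. ∎

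### D. Uncomputability of the radius

**Theorem 2.** Let $\Gamma\in[1,\infty]$ be lower semicomputable. From a program enumerating the rational numbers below $\Gamma$, one can construct a system of the form (4) in class (S), and another in class (H), such that:

1. for $0\le\gamma<\Gamma$, the TBLMIs (3) have a banded solution;
2. for finite $\gamma\ge\Gamma$, system (2) has a nonzero periodic solution for some admissible $\delta$, so (3) is infeasible.

In each of the two classes, the positive quadratic stability radii are exactly the lower semicomputable elements of $(0,\infty]$.

*Proof.* Take the data of Proposition 1, and let $\Pi_0=Id-x^0x^{0\prime}/|x^0|^2$. We run $\hat x$ forward and then backward by a periodic change of time $s(t)$ with $s(0)=0$. In (4), set

$$\Omega(t,\delta)=\dot s(t)\,(\Omega_0+\delta_1\Omega_1),\qquad G(t,\delta)=\begin{pmatrix}g_0+\delta_1g_1\\B(t,\delta)\end{pmatrix}.\tag{19}$$

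The block $B$ fixes the initial state. It is chosen together with $s$ as follows.

- In class (S), $\dot s$ equals $1$, $-1$, $0$ on the successive thirds of the period. We take $B=\Pi_0$ on the last third and $B=0$ elsewhere.
- In class (H), $s=1-\cos t$ and $\delta=(\delta_1,\delta^\flat)$, where $\delta^\flat$ has the dimension of $x^0$. We take $B=\Pi_0-Ms(t)\,\delta^\flat e_1'$, with an integer $M\ge|x^0|(|\Omega_0|+|\Omega_1|)$.

In both cases $s$ first increases from $0$ to a value larger than $\pi/2$.

*Assertion 1.* Suppose that (3) is infeasible, and take $X_i$ and $X$ from Lemma 2. In class (S), (5) gives $\Pi_0X=0$ on the last third of the period. In class (H), it gives $|\Pi_0X(t)|\le c_1s(t)$. In both cases, continuity and periodicity yield $\Pi_0X(0)=0$. Hence $X(0)=x^0x^{0\prime}/|x^0|^2$.

Put $U=\sum_i\delta_1^iX_i$. Then (7) holds with $\dot s\Omega_k$ in place of $\Omega_k$. The pair $\hat x(s(t))/|x^0|$, $\hat\delta(s(t))$ satisfies (6) on every initial interval $[0,t_1]$ on which $s<\pi/2$.

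Lemma 3 gives $|\hat\delta|\le\gamma$ on $[0,\pi/2)$, that is, $\Gamma\le\gamma$. So (3) is feasible for $\gamma<\Gamma$, and Lemma 1 provides a banded solution.

*Assertion 2.* Let $\Gamma\le\gamma<\infty$. Then $\hat x$ is Lipschitz with constant $|x^0|(|\Omega_0|+\Gamma|\Omega_1|)$. Choose $\delta_1(t)=\hat\delta(s(t))$.

In class (S), $B\hat x(s)=0$ because $s=0$ on the last third. In class (H), choose
$$\delta^\flat=\frac{\Pi_0(\hat x(s)-x^0)}{Ms}\qquad(s>0).$$
Then $|\delta^\flat|\le\Gamma$, and $B\hat x(s)=0$ since $e_1'\hat x=1$. In both classes, $(\hat x(s(t)),0)$ is a nonzero periodic solution of (2).

We have shown that $\gamma_Q=\Gamma$. Multiplying $A_1,\dots,A_m$ by an integer divides the radius by that integer, which gives the lower semicomputable numbers in $(0,1)$. The converse is in Lemma 1. The construction is effective because $D$, then $b$, $c$, $K$, $L$, and then all the matrices can be computed in turn. ∎

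**Corollary 1.** The following statements hold in each of the classes (S) and (H).

1. There is a fixed system whose radius $\gamma_Q$ is not computable. For this system, no algorithm decides the feasibility of (3) from a rational $\gamma$.
2. For the same system, no computable function $q:\mathbb Q_{\ge0}\to\mathbb N$ has the property that (3), whenever feasible, has a $q(\gamma)$-banded solution.
3. No algorithm, given a system of the form (4) whose radius is known to be $1$ or $\infty$, can tell which is the case.
4. For systems as in assertion 3 and $\gamma=1$, consider the convex problem
$$\min_{\beta\ge0,\ \mathcal P\ge\mathcal I}\beta\quad\text{subject to}\quad(\mathcal A^i-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A^i-\mathcal N)\le(\beta-1)\mathcal I\ \text{ for all }i.$$
It is strictly feasible and has a banded optimal solution. Nevertheless, no algorithm computes its value with error less than $1/2$.

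*Proof.* For 1, take $\Gamma=1+\sum_{i\in\mathbb H}4^{-i}$. A decision procedure would compute $\Gamma$ by bisection.

For 2, such a function and Lemma 1 would decide feasibility.

For 3, given a program, enumerate the rational numbers below $1$, and also all rational numbers once the program halts. Theorem 2 produces a system of radius $\infty$ if the program halts, and of radius $1$ otherwise.

For 4, the point $(\beta,\mathcal P)=(2,2\mathcal I)$ is strictly feasible. If the radius is infinite, a large multiple of a banded solution of (3) attains $\beta=0$. If the radius is $1$, no $\beta<1$ is feasible, and $(1,\mathcal I)$ is optimal. Approximating the value would contradict assertion 3. ∎

**Remark 1.** In class (H), the truncated and banded problems of [1] are finite LMIs with data in $\mathbb Q+\mathsf j\mathbb Q$, and are therefore decidable. By Corollary 1, no algorithm can always select a band and a truncation order for which the truncated test agrees with (3). This does not contradict the convergence statement of [1], which assumes feasibility and asserts the existence of suitable orders.

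**Remark 2.** For the systems of Theorem 2, quadratic stability is equivalent to asymptotic stability for all admissible $\delta$. Richer Lyapunov functions therefore lead to the same radius. For $\gamma\ge\Gamma$ these systems are marginally stable: replacing $A_0$ by $A_0-\varepsilon\,Id$ makes $\mathcal P=\mathcal I$ a solution. The theorem is thus about exact data, and is not stable under their perturbation.

## V. Illustrative example

The systems of Theorem 2 are too large to display, but construction (19) can be followed by hand on a small case. Take
$$x^0=(1,1,0)',\qquad\Omega_0=0,\qquad\Omega_1=e_3e_2'-e_2e_3',\qquad g_0=-e_1',\qquad g_1=3e_2'.$$
The constraint imposes the nonlinear feedback $\delta=x_1/(3x_2)$. The resulting motion is
$$\hat x(s)=\Big(1,\ \sqrt{1-s^2/9},\ s/3\Big)',\qquad\hat\delta(s)=\frac1{\sqrt{9-s^2}},$$
and $g_1\hat x\ne0$ on $[0,2\pi/3]$.

The class (S) version of (19) gives a system of order seven with one uncertain parameter. If its two inequalities (3) are infeasible, Lemmas 2 and 3 force $\gamma\ge\hat\delta(2\pi/3)$. Conversely, for such $\gamma$, the function $(\hat x(s(t)),0)$ is a periodic solution. Hence
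$$\gamma_Q=\frac3{\sqrt{81-4\pi^2}}\approx0.4656.$$
This number is transcendental, so no time-invariant system with rational data has this radius. The convex test measures the peak of an input along a nonlinear trajectory. In Theorem 2, that trajectory searches through all the integer points of $\mathbb N^d$.

## VI. Conclusion

We have shown that quadratic stability of uncertain LTP systems with rational data is undecidable, and that the positive stability radii are exactly the lower semicomputable numbers. Two harmonic Lyapunov inequalities suffice when the entries are piecewise constant. One harmonic suffices when more inequalities are allowed. In these classes, banded solutions approach the radius from below, but no general algorithm can provide error bounds that tend to zero. Such bounds require further information, such as a bound on the Lyapunov matrix or a tolerance on the decay rate.

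Two cases are not settled here: two inequalities with trigonometric polynomial entries, and the exact decision problem for a single inequality.
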